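\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\tr}[1]{\xrightarrow{#1}}
\newcommand{\Name}{\textsc{Name}}

\title{The cost of lifting branching bisimulation to product families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Family-based verification treats all products of a software product line at once, by computing with feature expressions. We ask how many Boolean operations and satisfiability tests on feature expressions this takes. For a feature transition system (FTS) with $m$ states and transitions and $k$ features, the earlier worst-case bounds known to us are at least quadratic in~$m$ or exponential in~$k$, even for reachability. We give zero-error randomized algorithms that compute reachability and check any fixed CTL$^*$ formula at expected cost $\Ot(km)$, and that compute branching bisimilarity for all products at expected cost $\Ot((k+\sigma)m)$. Here $\sigma$ is the largest number of states in a strongly connected component of a minimized product, so $\sigma=1$ if all cycles are silent. The dependence on $\sigma$ is conditionally optimal. If the set of products is accessed through tests only, then branching feature bisimilarity can be decided at a cost polynomial in $k$ and strongly subquadratic in the size of the FTS if and only if random-access computations on $k$ input bits have Boolean circuits of correspondingly subquadratic size.
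\end{abstract}

\section{Introduction}

A feature transition system describes all products of a software product line in one model, by guarding each transition with a Boolean expression over the features~\cite{CHSLR10}. A family-based algorithm handles states and transitions explicitly and sets of products symbolically. The hope behind this approach is that one analysis of the family takes about as many steps as one analysis of a product, with each step now an operation on feature expressions.

The known algorithms do not guarantee this. Let the FTS have $m$ states and transitions and $k$ features. Reachability in one product takes linear time. In a family, different products discover the states in different orders, and a state is revisited when it is found for new products~\cite{CHSLR10}. This gives bounds of order $2^km$, or $m^2$ when the work is organized in rounds. The algorithms for featured simulation~\cite{CCPSHL12} and conditional bisimilarity~\cite{BKKS17} maintain an expression for every pair of states.

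Belder, ter Beek \& De Vink~\cite{BBV15} introduced branching feature bisimulation in order to reduce an FTS before model checking it. They proved that it amounts to branching bisimilarity~\cite{GW96} in every product, and gave a refinement procedure with up to quadratically many iterations for its coherent variant. They asked whether the optimizations of Groote \& Vaandrager~\cite{GV90}, viz.\ the elimination of $\tau$-cycles and the use of bottom states, can be lifted to FTS. They also asked when the cost of reduction exceeds its benefit. For a single system, branching bisimilarity has since been brought down to $O(m\log m)$ time~\cite{JGKW20}.

In this paper we study these questions, taking as the cost of an algorithm its number of Boolean operations and satisfiability tests. We do not bound the time of an individual test, which is NP-hard in general. Our algorithms are randomized but always correct, costs are expected costs, and $\Ot$ hides factors polylogarithmic in $m+k$. We first show that the strongly connected components of all products can be found and sorted topologically at cost $\Ot(km)$. This covers reachability, the elimination of $\tau$-cycles, and model checking of any fixed CTL$^*$ formula.

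Our main result, Theorem~\ref{th-main}, computes branching bisimilarity for all products at cost
\[
  \Ot\bigl((k+\sigma)\,m\bigr),
\]
where $\sigma$ is the largest number of states in a strongly connected component of a product \emph{after} minimization. Neither the components of the FTS nor the number of equivalence classes need to be small.

Theorem~\ref{th-universal} explains the parameter $\sigma$. For unrestricted FTS, with the set of products accessed through tests only, the best exponent for deciding branching feature bisimilarity equals the best exponent for simulating random-access computations by Boolean circuits. No simulation with exponent below~$2$ is known, and a bound $\Ot(k^{O(1)}\sigma^{1-\varepsilon}m)$ would provide one. Unless such a simulation exists, bisimilarity at the family level is therefore polynomially more expensive than the CTL$^*$ model checking it is meant to speed up.

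The proofs build on ideas from outside product line analysis. Cao, Fineman, Russell \& Yang~\cite{CFRY19} showed that strongly connected components can be computed efficiently in external memory, by repeatedly repairing an ordering of the vertices. Lemma~\ref{lem-phase} is a version of their result. We give a short proof using the light and heavy vertices of~\cite{BNW22} and the random partitions of~\cite{CKR04}. Computing strong bisimilarity layer by layer goes back to~\cite{DPP04}, and was done in external memory for acyclic graphs in~\cite{HFH12}. Representing cyclic components canonically, and matching new components against old ones, occurs in~\cite{Mau00}. Our layers depend on the equivalence being computed, and we have no random access to the old components. The recursion of Section~\ref{sec-bisim}, which overcomes both obstacles, is the main new ingredient. Finally, Theorem~\ref{th-universal} combines the simulation of memory by cyclic circuits of Heath, Kolesnikov \& Ostrovsky~\cite{HKO23,Hea23} with gadgets of the kind used to prove bisimilarity P-complete~\cite{BGS92}.

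The paper is organized as follows. Section~\ref{sec-lts} recalls partition refinement for a single system, and Section~\ref{sec-fts} defines family-based algorithms. Section~\ref{sec-scc} deals with components and reachability. The bisimilarity algorithm is given in Section~\ref{sec-bisim} and the conditional lower bound in Section~\ref{sec-universal}. Section~\ref{sec-conclusion} concludes.

\section{Branching bisimulation for labeled transition systems}
\label{sec-lts}

A labeled transition system (LTS) has finitely many states and transitions $s\tr{\alpha}s'$, where $\alpha$ is a visible action or the silent action~$\tau$. Its size is its number of states plus its number of transitions. We write $s\Rightarrow s'$ if a possibly empty sequence of $\tau$-transitions leads from $s$ to~$s'$.

\begin{definition}
A symmetric relation $R$ on states is a branching bisimulation if, whenever $R(s,t)$ and $s\tr{\alpha}s'$, there is a state $\hat t$ with $t\Rightarrow\hat t$ and $R(s,\hat t)$ such that either $\alpha=\tau$ and $R(s',\hat t)$, or $\hat t\tr{\alpha}t'$ for some $t'$ with $R(s',t')$. The largest branching bisimulation is denoted by~$\simeq$.
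\end{definition}

The relation $\simeq$ is an equivalence, and $[s]$ denotes the \emph{class} of~$s$. The \emph{quotient} $\calL/{\simeq}$ of an LTS $\calL$ has a transition $[s]\tr{\alpha}[s']$ for every transition $s\tr{\alpha}s'$, except that $\tau$-loops are omitted. We use the following standard facts~\cite{GW96,GV90}. Each state is bisimilar to its class, and distinct classes are not bisimilar. Redirecting transitions of $\calL$ to the classes of their targets, in a separate copy of the quotient, preserves all states up to~$\simeq$. All states on a $\tau$-path between two bisimilar states are bisimilar. In particular, $\tau$-cycles can be contracted, and a quotient has none.

Consider a partition $\calB$ of the states of an LTS without $\tau$-cycles. A $\tau$-transition inside a block is \emph{inert}. A state without outgoing inert transitions is a \emph{bottom state}. Let $B,B'$ be blocks and $(\alpha,B')\ne(\tau,B)$. To \emph{split by} $(B,\alpha,B')$ is to divide $B$ into a positive part, consisting of the states that reach an $\alpha$-transition into $B'$ by inert steps, and the remainder. The triple is a \emph{splitter} if some state of $B$ has an $\alpha$-transition into $B'$ and some bottom state of $B$ has none. In that case both parts are non-empty. A partition without splitters is \emph{stable}.

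\begin{lemma}[cf.~\cite{GV90}]
\label{lem-stable}
In an LTS without $\tau$-cycles:
\begin{itemize}
\item[(a)] Every stable partition is a branching bisimulation, and the partition into classes is stable.
\item[(b)] If a stable partition $\calC$ refines $\calB$, it still does so after $\calB$ is split by any triple.
\end{itemize}
\end{lemma}
\begin{proof}
Every state reaches a bottom state of its block by inert steps. In a stable partition that bottom state can answer every non-inert transition of the block, so the partition is a branching bisimulation. In the partition into classes, a bottom state has no non-empty $\tau$-path to a bisimilar state, so it must answer non-inert transitions directly. This proves~(a).

For (b), take a path witnessing that $s$ is in the positive part, and let $t$ be in the $\calC$-block of~$s$. Then $t$ can follow this path through the same $\calC$-blocks, by descending to a bottom state before each step that is not inert for~$\calC$. So $t$ is in the positive part as well.
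\end{proof}

\section{Family-based algorithms for feature transition systems}
\label{sec-fts}

We fix a set $\calF$ of $k\ge1$ features and a non-empty set $\calP\subseteq2^{\calF}$ of products. An FTS $\calS$ is an LTS with an initial state in which each transition carries a feature expression, its \emph{guard}. We denote the size of $\calS$ by $m\ge2$. The projection $\calS_P$ keeps the transitions whose guard is satisfied by~$P$, and $\simeq_P$ is branching bisimilarity in~$\calS_P$. The reachability function assigns to each state $s$ an expression $\varrho(s)$ that is satisfied by exactly those products in which $s$ is reachable.

By~\cite[Theorem~6]{BBV15}, states $s$ and $t$ are branching feature bisimilar, $s\simeq_{\mathit{bf}}t$, iff $s\simeq_Pt$ for all $P\in\calP$. We take this as the definition.

\begin{definition}
\label{def-algorithm}
A family-based algorithm is given $\calS$ and keeps a pool of feature expressions, initially the constants, the features and the guards. An \emph{operation} adds the conjunction or disjunction of two members to the pool, or the negation of one. A \emph{test} asks whether some $P\in\calP$ satisfies a member. Tests are the only access to~$\calP$. The algorithm may toss coins, but its output must always be correct. Its \emph{cost} is the expected number of operations and tests.
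\end{definition}

A tuple of feature expressions denotes a bit string that depends on the product. We say that an object is computed \emph{for all products} if the pool contains a tuple that evaluates, under each $P\in\calP$, to an encoding of that object for~$P$. For example, the guards together with suitable constants encode $\calS_P$ for all products.

A \emph{tape algorithm} is a deterministic multitape Turing machine. Pippenger \& Fischer~\cite{PF79} proved that $t$ steps of such a machine, on inputs of a fixed length at most $t$, are simulated by a Boolean circuit with $O(t\log t)$ gates. Performing one operation per gate gives the following lemma.

\begin{lemma}
\label{lem-lift}
If an input of length at most $t$ for a tape algorithm has been computed for all products, then the outcome of its first $t$ steps can be computed for all products with $O(t\log t)$ operations. \qed
\end{lemma}

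Random choices are supplied as additional constant inputs, so all products receive the same ones.

Tape algorithms have no random access, but they can perform three primitives in near-linear time. They can \emph{sort} a list of records, by merging. They can \emph{join} two lists, by sorting and scanning; this answers a batch of lookups, or aggregates the records with a common key. Finally they can \emph{sweep} an acyclic graph whose vertices are numbered in topological order: every vertex obtains the minimum (or maximum) of the initial values of the vertices that reach it. For a sweep, treat the first half of the vertices recursively, carry the results over the edges into the second half by a join, and treat the second half recursively. Each of the logarithmically many levels takes near-linear time in total. This primitive is known as time-forward processing~\cite{CGG95}.

Recursion is implemented with a stack on a tape. A call may therefore only use the data copied to it.

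\section{Components and reachability for all products}
\label{sec-scc}

Let $G=(V,E)$ be a directed graph of size at most~$m$. A \emph{ranking} is a map $r\colon V\to\{1,\dots,m\}$ such that vertices of equal rank can reach each other. An edge $(u,v)$ is \emph{backward} if $r(u)>r(v)$. A ranking without backward edges is \emph{topological}. Its sets of equal rank are precisely the strongly connected components. Any injective map into $\{1,\dots,m\}$ is a ranking, and we improve it gradually.

\begin{lemma}
\label{lem-phase}
A tape algorithm with random choices turns a ranking $r$ into a ranking $r'$ in time $\Ot(m)$, such that no new edge becomes backward and each backward edge remains backward with probability at most~$1/2$.
\end{lemma}
\begin{proof}
Put $L=\lceil\log_{4/3}m\rceil+1$, $R=\lceil8L(1+\ln m)\rceil$ and $q=\lceil8\ln(8mL)\rceil$. We maintain an ordered partition of $V$ into \emph{pieces}, each open or closed, starting from the single open piece~$V$. For $u,v$ in an open piece $X$, let $d(u,v)$ be the least number of $r$-backward edges on a walk from $u$ to $v$ inside $X$, where the walk may also jump between vertices of equal rank. If $d(u,v)$ is finite, then $u$ reaches $v$ in~$G$.

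We perform $L$ rounds. In each round we draw a uniform bijection $\pi\colon V\to\{1,\dots,|V|\}$ and a uniform $\rho\in\{1,\dots,R\}$, and treat every open piece $X$ as follows. Sample $q$ vertices of $X$ uniformly with replacement. Call $v\in X$ \emph{out-light} if $d(v,x)\le R$ for at most half of the samples $x$, and \emph{in-light} if $d(x,v)\le R$ for at most half of them. With $\min\varnothing=\infty$, put
\begin{align*}
f(v)&=\min\{\,\pi(c)\mid c\in X\text{ is out-light and }d(c,v)\le\rho\,\},\\
g(v)&=\min\{\,\pi(c)\mid c\in X\text{ is in-light and }d(v,c)\le\rho\,\}.
\end{align*}
Replace $X$ by the sets on which $(f,g)$ is constant, ordered by decreasing $f$ and then by increasing~$g$. The set with $f=g=\infty$ is closed and the others are open. After the last round, $r'$ orders the vertices by piece. A closed piece receives a single rank, and an open piece is ordered internally by~$r$.

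A vertex of a closed piece was neither out-light nor in-light when the piece was formed. For two such vertices $u,v$, some sample $x$ therefore had both $d(u,x)$ and $d(x,v)$ finite. So $r'$ is a ranking. If an edge $(u,v)$ inside an open piece is not backward, then $d(u,v)=0$, whence $f(v)\le f(u)$ and $g(u)\le g(v)$. Thus $u$ is never placed after~$v$.

A backward edge $(u,v)$ can remain backward only if an open piece survives all rounds, or if in some round both ends lie in one open piece and $f(v)>f(u)$ or $g(u)>g(v)$.

For the first event, consider a vertex $c$ with $d(c,x)\le R$ for more than three quarters of all $x\in X$. By Hoeffding's inequality, $c$ is out-light with probability at most $e^{-q/8}\le1/(8mL)$. The same holds in the other direction. So with probability at least $3/4$ no such misclassification occurs in any round. Each new open piece lies within distance $\rho$ from one out-light vertex or to one in-light vertex, and then has at most $\frac34|X|$ elements. No open piece survives $L$ such rounds.

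For the second event, fix the earlier rounds and the samples. List the out-light vertices as $c_1,c_2,\dots$ by non-decreasing $d(c_j,u)$. If $f(v)>f(u)=\pi(c_j)$, then
\[
d(c_j,u)\le\rho<d(c_j,v)\le d(c_j,u)+1 .
\]
Hence $\rho=d(c_j,u)$, and $\pi(c_j)$ is the least of $\pi(c_1),\dots,\pi(c_j)$. This has probability at most $1/(Rj)$. The case of $g$ is symmetric. Summing over $j$, both directions and all rounds gives at most $2L(1+\ln m)/R\le1/4$.

It remains to implement a round. Vertices of equal rank have equal values of $f$ and $g$, so they stay together and can be contracted. The non-backward edges inside pieces then form an acyclic graph, apart from loops, numbered by~$r$. A minimum over distance at most $\rho$ takes $\rho+1$ sweeps of this graph, with a join along the backward edges inside pieces between consecutive sweeps. All pieces are handled together. For the $i$-th sample of every piece, take its first vertex under a fresh random permutation of~$V$. Lightness then takes $2q$ further such computations, with radius~$R$. As $L$, $R$ and $q$ are polylogarithmic, the total time is $\Ot(m)$.
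\end{proof}

\begin{theorem}
\label{th-scc}
For a graph of size $m$ with edges guarded by feature expressions, a topological ranking can be computed for all products at cost $\Ot(km)$.
\end{theorem}
\begin{proof}
Start from an injective ranking. Apply Lemma~\ref{lem-phase} repeatedly, through Lemma~\ref{lem-lift} and with fresh random choices. After each application, test whether some product still has a backward edge. After $i$ applications this has probability at most $2^km2^{-i}$. The expected number of applications is thus $O(k+\log m)$.
\end{proof}

\begin{corollary}
\label{cor-ctl}
The reachability function $\varrho$ can be computed at cost $\Ot(km)$. For every fixed CTL$^*$ formula, the set of states satisfying it can be computed for all products at cost $\Ot(km)$.
\end{corollary}
\begin{proof}
Given a topological ranking, reachability is one sweep over the contracted graph. For CTL$^*$ we follow the usual bottom-up method~\cite{EL87}. Deadlocks receive a loop, guarded by the negation of the outgoing guards. For a subformula $\mathsf{E}\psi$, the state subformulas of $\psi$ are already available as feature expressions. The product of $\calS$ with a fixed B\"uchi automaton for $\psi$ is therefore a guarded graph of size $O(m)$. We need its vertices that reach an accepting vertex with an outgoing edge inside its own component. Theorem~\ref{th-scc}, a join and a sweep provide them.
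\end{proof}

Note that a member of the pool need not belong to a fixed state of~$\calS$. After sorting by rank, it describes, say, the fifth state of each product, whichever state that is. This is how products with conflicting orders share their operations.

\section{Computing branching feature bisimilarity}
\label{sec-bisim}

We now design a tape algorithm for one LTS $\calL$ of size at most~$m$. By Theorem~\ref{th-scc} we may assume that $\calL$ has no $\tau$-cycles, and that topological rankings are given both for its transition graph and for its graph of $\tau$-transitions. A \emph{round} of refinement, which finds the splitters and splits any number of different blocks, then takes near-linear time. Splitters are recognized by counting bottom states, and the positive parts are found by one sweep.

This alone takes up to one round per class. To do better, we treat the quotient $\calQ=\calL/{\simeq}$ one strongly connected component at a time.

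We reserve the word \emph{component} for the strongly connected components of $\calL$, and call those of $\calQ$ \emph{clusters}. Assume that each cluster has at most $\sigma$ classes. The \emph{height} of a cluster is the length of the longest path starting from it in the acyclic graph of clusters. Classes and states inherit the height of their cluster, written $\hgt$. Heights do not increase along transitions, and a path of constant height stays in one cluster. In particular, height is constant on components.

Heights are not known in advance. For instance, in the process $\tau.(a+b)+a$ the $\tau$-step is inert and the height is~$1$, whereas $\tau.(a+b)+c$ has height~$2$.

A component $U$ is a \emph{base} if every transition leaving $U$ lowers the height. Every state reaches a base along a path of constant height: take a topologically last component among those reachable at that height.

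\subsection*{Names and tables}

Fix a prime $p\ge10\cdot2^km^3$ with $O(k+\log m)$ bits. For each $h<m$, draw an independent uniform \emph{key} $x_h\in\mathbb{F}_p$. Each class gets a \emph{name}, consisting of its height, a fingerprint of its cluster, and its position in the cluster. Suppose that the classes of height below $h$ have distinct names, and let $K$ be a cluster of height~$h$.

To define positions, start from the block $K$, followed by a singleton block for each target of a transition leaving $K$, in the order of their names. Repeatedly split by the lexicographically least splitter, putting the positive part first. By Lemma~\ref{lem-stable}(a), applied to $\calQ$, this ends with singletons, after fewer than $\sigma$ splits. Their order defines the positions.

Next, encode each transition from a class of $K$ by five numbers: the position of the source, the number of the action, and the name of the target. Targets in $K$ are given the provisional fingerprint~$0$. Sort these records and read their concatenation as the lower coefficients of a monic polynomial over~$\mathbb{F}_p$. Its value at $x_h$ is the fingerprint of~$K$.

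\begin{lemma}
\label{lem-names}
With probability at least $1-2^{-k}/4$, all classes have distinct names.
\end{lemma}
\begin{proof}
Fix the keys below $h$, and suppose that the names below height $h$ are distinct. Different clusters of height $h$ have different lists of records, since otherwise their classes in equal positions would be bisimilar. So their polynomials differ. These have degree at most $5m$ and do not depend on $x_h$, so they agree at $x_h$ with probability at most $5m/p$. There are fewer than $m^2/2$ pairs of clusters in all.
\end{proof}

Until the proof of Theorem~\ref{th-main} we assume that names are distinct, and we identify classes with their names. The \emph{table} of a cluster lists its classes and all their outgoing transitions, together with a numbering of its classes that is topological for the $\tau$-transitions between them.

Arithmetic modulo $p$ takes time $\Ot(k)$ on tapes~\cite{SS71}. Before a sequence of rounds we always replace the names involved by their indices in sorted order. The cost of a round thus has no factor~$k$. For a set of states $X$, let $w(X)$ be the number of its states and their outgoing transitions.

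\begin{lemma}
\label{lem-base}
Let $U$ be a base. Given the names of the targets of the transitions leaving $U$ and the key for its height, a tape algorithm names the states of $U$ and builds the table of their cluster in time $\Ot((k+\sigma)w(U))$. The table has at most $w(U)$ records. The height of $U$ is one more than the largest height of these targets, or $0$ if there are none.
\end{lemma}
\begin{proof}
Let $K$ be the cluster, and let $s\in U$. Any transition $[s]\tr{\alpha}C$ of $\calQ$ is realized from $s$ by $\tau$-steps inside $[s]$ and then an $\alpha$-step into~$C$. The $\tau$-steps stay in $U$, and so does the last step if $C\in K$. Hence $U$ meets every class of $K$ and exhibits all their transitions. This gives the claims on size and height.

Replace the targets outside $U$ by their classes in~$\calQ$. Refine the partition consisting of $U$ and singletons until it is stable. The restriction of $\simeq$ to $U$, together with the singletons, is stable and refines the initial partition. By both parts of Lemma~\ref{lem-stable} it is the result, which is reached within $\sigma$ rounds. We now have $K$ and its transitions. Another $\sigma$ rounds and one polynomial evaluation yield the names.

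Finally, number each class by the largest $\tau$-rank of its states in~$U$. The state attaining this rank is a bottom state, so it has all transitions of its class. The numbering therefore increases along the $\tau$-transitions inside~$K$.
\end{proof}

Every other component has to be matched against a table built earlier. Fetching that table anew for each component would take quadratic time, so the matching must be done in batches.

\subsection*{The algorithm}

The procedure $\Name(X,D)$ receives a union $X$ of $n_X\ge1$ unnamed components, with their outgoing transitions. Every transition leaving $X$ leads to a named state and carries its name. The set of named states is always closed under successors. For $s\in X$, let $H_X(s)$ be the largest height of a state outside $X$ reachable from $s$, or $-1$ if there is none. Then $H_X$ does not increase along transitions inside~$X$. The height of a component exceeds the largest height of its outside successors by at most one, so
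\begin{equation}
\label{eq-window}
H_X(s)\ \le\ \hgt(s)\ \le\ H_X(s)+n_X .
\end{equation}
The first inequality is strict if $s$ lies in a base. The list $D$ consists of keys and complete tables, without repetitions. It must satisfy the following condition.
\begin{quote}
$(*)$\quad For each $s\in X$: if $s$ lies in a base, then $D$ contains the key for $\hgt(s)$; and if $\hgt(s)=H_X(s)$, then $D$ contains the table of the cluster of~$s$.
\end{quote}
The procedure returns the names of the states of $X$ and all tables built during the call. Calls on empty sets are skipped.

\begin{enumerate}
\item Compute $H_X$ by a sweep. Let $\mu$ be a median of its values on the components of~$X$. Divide $X$ into $X_<$, $X_=$ and $X_>$ by comparing $H_X$ with~$\mu$.
\item Name $X_<$ recursively.
\item Find and name $Z=\{\,s\in X_=\mid\hgt(s)=\mu\,\}$, using Lemma~\ref{lem-match} below. Put $Y=X_=\setminus Z$.
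\item If $n_X=1$ and $Y=X$, apply Lemma~\ref{lem-base} to~$X$. Otherwise, divide the components of $Y$ into two halves by topological order, and name these recursively, the later half first.
\item Name $X_>$ recursively.
\end{enumerate}
Each of the at most four recursive calls receives the tables built so far during the present call, and the keys in $D$ for the heights $\mu+1,\dots,\mu+n_X$. In addition, $X_<$ receives the keys and tables in $D$ of height at most $\mu$, and $X_>$ receives those of height above~$\mu$. Between the steps, a join attaches the new names to the transitions that lead to them.

\begin{lemma}
\label{lem-match}
If $(*)$ holds, step~3 can be carried out in time $\Ot((k+\sigma)(w(X)+|D|))$, where $|D|$ counts records.
\end{lemma}
\begin{proof}
If $\mu=-1$, then $Z$ is empty. Otherwise a sweep finds, for each $s\in X_=$, the cluster $K(s)$ of some reachable state of height $\mu$ outside~$X$. For $s\in Z$ this is the cluster of $s$ itself, and its table is in~$D$. By~\eqref{eq-window}, all successors of a state of $Z$ that lie in $X_=$ belong to~$Z$.

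Form an LTS $\calL'$ from the transitions of $X_=$ and the tables of height $\mu$ in $D$, replacing named targets by their classes. It has no $\tau$-cycles, and the available numberings allow sweeps over its $\tau$-transitions. For each of these tables $K$, form a block from its classes and all $s\in X_=$ with $K(s)=K$. Put all other states of $\calL'$ in singleton blocks.

In each round we choose, for every table, a triple that is a splitter when only the classes of that table and their transitions are considered, if there is one. We then split the whole block of $\calL'$ by that triple. Transitions leaving a table lead to lower heights, hence to singleton blocks. So by Lemma~\ref{lem-stable}(a) a table has a splitter as long as two of its classes share a block. After at most $\sigma$ rounds, no block contains two classes.

For $s\in X_=$, let $C(s)$ be the class in the block of $s$, if there is one. Say that $s$ \emph{passes} if $C(s)$ exists and
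\begin{itemize}
\item[(i)] for each non-inert transition of $s$, the class $C(s)$ has a transition with the same action into the same block;
\item[(ii)] if $s$ is a bottom state, then for each transition of $C(s)$, the state $s$ has a transition with the same action into the same block.
\end{itemize}
Let $Z'$ consist of the states of $X_=$ from which only passing states, themselves included, are reachable inside~$X_=$. Joins and a sweep compute~$Z'$. We claim that $Z'=Z$, and that $C(s)=[s]$ on this set.

The partition of $\calL'$ that joins each $s\in Z$ with $[s]$, and otherwise consists of singletons, is stable. Indeed, a bottom state of the block of $[s]$ is either $[s]$ itself or a bottom state of that class in $\calL$, and both have all non-inert transitions of the block. This partition refines the initial one. By Lemma~\ref{lem-stable}(b) it refines the final one, so $C(s)=[s]$ for $s\in Z$. As no final block contains two classes, the two partitions agree on $Z$ and its successors. Hence all states of $Z$ pass, and $Z\subseteq Z'$.

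Conversely, take $\calQ$ together with the states of $Z'$, with their named targets replaced by classes. By (i) and~(ii), the partition that joins each $s\in Z'$ with $C(s)$ is stable. Lemma~\ref{lem-stable}(a) gives $[s]=C(s)$. This class has height $\mu$, so $s\in Z$.
\end{proof}

\begin{lemma}
\label{lem-name}
Called on all states of $\calL$ and the list of all keys, $\Name$ names every state correctly in time $\Ot((k+\sigma)m)$.
\end{lemma}
\begin{proof}
The order of the steps ensures that transitions leaving the argument of a recursive call lead to named states. If $n_X=1$ and $Y=X$, then the height of $X$ exceeds $\mu$, so $X$ is a base. Its height is then $\mu+1$, and $(*)$ supplies the key. Correctness thus reduces to~$(*)$. This holds initially, as $H_X=-1$ everywhere. Assume it for $X$, and consider a state $s$ in the argument $X'$ of a recursive call.

Suppose that $s$ lies in a base. By~\eqref{eq-window}, its height is at most $\mu+n_X$ if $s\in X_<$, between $\mu+1$ and $\mu+n_X$ if $s\in Y$, and above $\mu$ if $s\in X_>$. In each case the key is passed on.

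Suppose that $\hgt(s)=H_{X'}(s)$. Then a path of constant height leads from $s$ to a named state, and continues to a named base~$U$. If $U\subseteq X$, it was named during the present call. Step~3 never names a base, so its table was built and is passed on. Otherwise the path leaves $X$, so $\hgt(s)=H_X(s)$ and the table is in~$D$. In this case $s\notin Y$. The table has height below $\mu$ if $s\in X_<$ and above $\mu$ if $s\in X_>$, so again it is passed on.

For the time bound, each recursive call has at most $\lceil n_X/2\rceil$ components, and a call with one component makes no further calls. So the depth is $O(\log m)$. The sets $X$ at one depth are disjoint. The lists passed on by one call have total length at most $|D|+O(w(X))$, because only the new tables and at most $n_X$ keys are duplicated. Hence the lists at any one depth have total length $O(m\log m)$. Apart from its recursive calls, a call takes time $\Ot((k+\sigma)(w(X)+|D|))$. Summing over all calls proves the lemma.
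\end{proof}

We can now return to families. Let $\sigma(\calS)$ be the largest number of states in a strongly connected component of $\calS_P/{\simeq_P}$, over all $P\in\calP$.

\begin{theorem}
\label{th-main}
Let $\calS$ be an FTS of size $m$ with $k$ features, and let $\sigma=\sigma(\calS)$. At cost $\Ot((k+\sigma)m)$, and without knowing $\sigma$, a family-based algorithm computes a tuple $N(s)$ of $O(\log m)$ feature expressions for each state $s$, such that for all $P\in\calP$ and all states $s,t$,
\[
s\simeq_Pt\quad\text{iff}\quad N(s)\text{ and }N(t)\text{ have the same value under }P .
\]
In particular, the cost is $\Ot(km)$ if in every product all cycles consist of $\tau$-transitions.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th-scc} to all transitions and to the $\tau$-transitions, and contract the $\tau$-cycles. Then make attempts $j=0,1,2,\dots$, with fresh keys each time. Attempt $j$ runs $\Name$ through Lemma~\ref{lem-lift}, with the time limit that Lemma~\ref{lem-name} gives for clusters of at most $\min(2^j,m)$ classes. A product \emph{fails} if its run does not complete, or if the resulting partition by names is not stable. We test whether some product fails. If none does, we shorten the names to $O(\log m)$ bits by sorting, and stop.

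The output is always correct. A run compares only names that it has already assigned, so it behaves as analyzed until two non-bisimilar states receive the same name. Assigned names never change. If such a collision occurs, the final partition is not a branching bisimulation, and the product fails by Lemma~\ref{lem-stable}(a).

Once $2^j\ge\sigma$, Lemmas~\ref{lem-names} and~\ref{lem-name} and a union bound over at most $2^k$ products show that an attempt succeeds with probability at least~$3/4$. Attempt $j$ costs $\Ot((k+2^j)m)$, so the expected total is $\Ot((k+\sigma)m)$.

If all cycles are silent, the contracted LTS is acyclic. So is its quotient, since a cycle of classes could be followed forever from any of their states. Hence $\sigma=1$.
\end{proof}

Thus $s\simeq_{\mathit{bf}}t$ can be decided with $O(\log m)$ further operations and one test. The same holds for bisimilarity in the products satisfying $\varrho(s)\land\varrho(t)$, which is the condition for merging two states coherently in~\cite[Lemma~7]{BBV15}. Strengthening each guard by $\varrho$ of its source beforehand makes $\sigma$ depend on reachable behavior only.

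\section{Unrestricted systems and random access}
\label{sec-universal}

For $\sigma$ close to $m$, the bound of Theorem~\ref{th-main} is quadratic. We show that lowering this exponent is the same problem as lifting arbitrary algorithms at subquadratic cost.

A \emph{memory program} is a straight-line program over bits with an array $M$, initially zero, indexed by addresses of some length $\lambda\ge1$. Each instruction either defines a new bit or writes to~$M$. A new bit is a constant, one of $k$ input bits, the \textsc{nand} of two earlier bits, or $M[y_1\cdots y_\lambda]$ for earlier bits~$y_i$. A write has the form $M[y_1\cdots y_\lambda]:=z$. The last bit is the output. In the \emph{size} of the program, an access to $M$ counts $\lambda$ and any other instruction counts~$1$.

Unrolling $t$ steps of a random-access machine with $O(\log t)$-bit words gives a memory program of size $\Ot(t)$. A memory program of size $T$ has a Boolean circuit of size $O(T^2)$, in which each read inspects all earlier writes. In this section, $\Ot$ also hides logarithms of program sizes and guard lengths.

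A \emph{positive system} has one equation for each of its variables, of the form $x=y\lor z$, $x=y\land z$ or $x=\varphi$, where $\varphi$ is a constant or a literal over the input bits. Cyclic dependencies are allowed, and we take the least solution. The next lemma is essentially due to~\cite{HKO23,Hea23}. We include a proof of the form needed here.

\begin{lemma}
\label{lem-system}
The output of a memory program of size $T$ equals, on every input, a designated variable of a positive system with $\Ot(T)$ equations.
\end{lemma}
\begin{proof}
First we arrange that no location is read twice. Store $M$ as a binary tree of depth $\lambda$, with one node per \emph{cell}. A null pointer stands for a subtree of zeros. Each access, whether a read or a write, fetches the $\lambda+1$ nodes on the path to its address and stores an updated copy of the path in fresh cells. The numbers of these fresh cells are fixed in advance. Fetched cells leave the tree and are never fetched again. A fetch of a null pointer is directed to a zero cell reserved for that fetch.

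We obtain a circuit of size $\Ot(T)$ which computes the contents of $n=2^d=O(T)$ cells of $O(d)$ bits. It also issues a fixed number, at most $n$, of \emph{requests}, and receives their answers. The requests are for distinct cells, each computed before it is requested.

Next we build a network that delivers the requests. For every bit string $u$ of length at most $d$, it has an array $A_u$ of $2^{d-|u|}$ slots. The requests for cells whose number starts with $u$ will occupy the first slots of $A_u$, in order of issue. They fit because the cells are distinct. Requests enter at the array of the empty string. For $|u|=d$, the only slot of $A_u$ takes its answer from cell~$u$.

For each bit $b$, connect $A_u$ to $A_{ub}$ as follows. A chain of counters computes, for slot $i$, the number $j$ of earlier slots whose cell number continues with~$b$. If the cell number in slot $i$ also continues with $b$, its request enters row $i$ of a butterfly network with destination~$j$. The stages of the butterfly replace the bits of the row number by those of $j$, least significant first. Row $j$ ends in slot $j$ of~$A_{ub}$.

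No two requests meet in a node. If requests from $i$ to $j$ and from $i'$ to $j'$ shared a row after $t$ stages, then $|i-i'|<2^t$ and $j\equiv j'\pmod{2^t}$. This contradicts $0<|j-j'|\le|i-i'|$. The answer returns along the path of its request. The network has $O(nd^2)$ nodes, each with $O(d)$ wires and gates.

Finally, represent each wire $x$ by two variables $x^0$ and $x^1$. Input bits and constants set the appropriate one. A \textsc{nand} gate with inputs $y,z$ and output $x$ gives the four rules $y^i\land z^j\to x^{1-ij}$. Each link of the network has a control wire $c$, computed by gates from the request at its start, which says whether the request takes the link. Rules $c^1\land x^i\to y^i$ copy the request wires forward along the link and the answer wires backward. With auxiliary variables, these rules form a positive system of size $\Ot(T)$.

Fix an input. Give the wires of the circuit, and the request and answer wires of the nodes in use, the values described above. Give the request and answer wires of unused nodes no value, and let a gate have a value iff both its inputs have one. The set of variables $x^i$ such that $x$ has value $i$ is closed under the rules, because a node serves at most one request. So it contains the least solution.

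Conversely, the values of the circuit are derived, by induction in program order. The route of a request depends only on itself and on earlier slots, which hold earlier requests, and its cell has been computed before it is issued. Hence $o^1$, for the output wire $o$, is the required variable.
\end{proof}

Call an FTS \emph{simple} if it has no $\tau$-transitions, two actions, at most two transitions from each state, and only literals and $\mathit{true}$ as guards.

\begin{lemma}
\label{lem-gadget}
For a positive system with $e$ equations over the features $\calF$, there is a simple FTS of size $O(e)$ with states $s_x,t_x$ for each variable $x$, such that for every $P\subseteq\calF$, we have $s_x\simeq_Pt_x$ iff $x$ is false under~$P$.
\end{lemma}
\begin{proof}
Write $\langle u,v\rangle$ for an auxiliary state with an $a$-transition to $u$ and a $b$-transition to~$v$. Guards are $\mathit{true}$ unless stated.
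\begin{itemize}
\item For $x=\varphi$, the state $s_x$ has an $a$-loop guarded by $\varphi$, omitted if $\varphi$ is $\mathit{false}$, and $t_x$ has no transitions.
\item For $x=y\lor z$, put $s_x\tr{a}s_y$, $s_x\tr{b}s_z$, $t_x\tr{a}t_y$ and $t_x\tr{b}t_z$.
\item For $x=y\land z$, the state $s_x$ has $a$-transitions to $\langle s_y,s_z\rangle$ and $\langle t_y,t_z\rangle$, and $t_x$ has $a$-transitions to $\langle s_y,t_z\rangle$ and $\langle t_y,s_z\rangle$.
\end{itemize}
If $s_x\simeq_Pt_x$, then in the first case $\varphi$ is false. In the second case the pairs for $y$ and $z$ are both bisimilar, and in the third case at least one of them is. By induction on derivations, the pair of a true variable is therefore not bisimilar.

Conversely, take the least reflexive and symmetric relation that relates $s_x$ to $t_x$ for each false $x$, and that relates two auxiliary states whenever it relates their respective entries. This is a bisimulation. Only the third case needs a check. If $y$ is false, match $\langle s_y,s_z\rangle$ with $\langle t_y,s_z\rangle$ and $\langle t_y,t_z\rangle$ with $\langle s_y,t_z\rangle$. If $z$ is false, use the other matching.
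\end{proof}

In the following theorem, as in Definition~\ref{def-algorithm}, only operations and tests are charged. Accordingly, the circuits need not be uniform.

\begin{theorem}
\label{th-universal}
For rational constants $\gamma\ge1$ and $\delta\ge0$, the following are equivalent.
\begin{itemize}
\item[(a)] A family-based algorithm decides $s\simeq_{\mathit{bf}}t$ at cost $\Ot(k^\delta(m+\ell)^\gamma)$ for all FTS and all $\calP$, where $\ell$ is the total length of the guards.
\item[(b)] A family-based algorithm decides $s\simeq_{\mathit{bf}}t$ at cost $\Ot(k^\delta m^\gamma)$ for all simple FTS and all~$\calP$.
\item[(c)] Every memory program of size $T$ with $k$ input bits has an equivalent Boolean circuit of size $\Ot(k^\delta T^\gamma)$.
\end{itemize}
\end{theorem}
\begin{proof}
Clearly (a) implies~(b). Assume (b), and let a memory program of size $T$ compute the function~$F$. We may suppose that $F$ is not constant. Regard its input bits as features. Lemmas~\ref{lem-system} and~\ref{lem-gadget} give a simple FTS of size $\Ot(T)$ with states $s,t$ such that $s\simeq_Pt$ iff $F(P)=0$.

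Run the algorithm with $\calP=F^{-1}(0)$, so that it answers yes. Fix a run with at most the expected number of operations and tests. Let $\psi$ be the disjunction of the expressions whose test had a negative answer. Then $\psi$ is false on~$\calP$. Suppose it were also false on some $P\notin\calP$. With the product set $\calP\cup\{P\}$ and the same coins, every test would have the same answer, and the algorithm would wrongly answer yes. Hence $\psi$ is equivalent to $F$, and the operations of the run yield a circuit for it. This proves~(c).

Assume (c). The following computation takes $P$ as its input: evaluate the guards, write down $\calS_P$, and decide $s\simeq_Pt$ with the $O(m\log m)$ algorithm of~\cite{JGKW20}. It unrolls into a memory program of size $\Ot(m+\ell)$. Apply a smallest equivalent circuit to the features, and test the negation of its output. This proves~(a).
\end{proof}

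Since $\sigma(\calS)\le m$, we obtain the conditional optimality of Theorem~\ref{th-main}.

\begin{corollary}
If a family-based algorithm decides branching feature bisimilarity at cost $\Ot(k^{O(1)}\sigma^{1-\varepsilon}m)$ for a rational $0<\varepsilon\le1$, then all memory programs of size $T$ with $k$ input bits have circuits of size $\Ot(k^{O(1)}T^{2-\varepsilon})$. \qed
\end{corollary}

\section{Concluding remarks}
\label{sec-conclusion}

We have shown that both optimizations of Groote \& Vaandrager can be lifted to FTS, and that the cost of branching feature bisimilarity is governed by the cyclic parts of the minimized products. The unrestricted near-linear bound for LTS can be lifted, with an overhead polynomial in the number of features, only if every near-linear algorithm can. Reachability and fixed CTL$^*$ formulas face no such obstacle. This suggests reducing a family when hiding leaves small strongly connected components, and model checking it directly otherwise.

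The results have several limitations. The lower bound is conditional, and by Theorem~\ref{th-universal} an unconditional one would be a superlinear circuit lower bound for memory programs. It does not cover fully symbolic methods, which introduce and quantify variables for states. Our algorithm computes the equivalence, whereas choosing a smallest coherent reduction remains NP-hard~\cite{BBV15}. The hidden logarithmic factors are large, and intermediate expressions may have large decision diagrams. We have not evaluated the algorithms experimentally.

Two questions are left open. The factor $k$ arises only because the same random choices must succeed for every product, and we do not know whether it can be removed. Moreover, Lemma~\ref{lem-gadget} relies on nondeterminism. It remains to be seen whether bisimilarity lifts at near-linear cost when all products are deterministic and have no silent steps.

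\end{document}
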